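# Shortest Disjoint Paths and Circuits of Prescribed Homotopy on Orientable Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected graph with nonnegative edge lengths, embedded on a compact orientable surface. Let $C_1,\dots,C_k$ be disjoint simple curves, each either closed and noncontractible or an arc between two vertices on the boundary. We look for vertex-disjoint circuits and paths in $G$, homotopic to these curves, of minimum total length. We solve a half-integral relaxation in polynomial time and show that, if the problem is feasible, each optimum of the relaxation can be rounded to an optimum of the problem. An optimum can be found in time $f(\kappa)$ times a polynomial, where $\kappa$ counts the handles, the holes, and the arcs that cut off a disc containing no other curve. The number of curves is not restricted. In particular, on each fixed orientable surface, shortest disjoint circuits of prescribed noncontractible homotopies can be found in polynomial time. So can shortest openly disjoint paths meeting arbitrary demands between a fixed number of terminals.

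*Mathematics Subject Classification:* 05C10, 05C38, 90C27.

*Key words and phrases:* disjoint paths, homotopy, half-integrality, rounding, 2-satisfiability.

## 1. Introduction

This paper is about the following problem:

> **given:** a compact connected orientable surface $S$; an undirected graph $G$ embedded on $S$, with lengths $\ell:E(G)\to\mathbb Z_{\ge0}$; and pairwise disjoint simple curves $C_1,\dots,C_k$, $k\geq 1$. Each curve is either a noncontractible closed curve in the interior of $S$, or an arc meeting $\partial S$ precisely in its two ends, which are vertices of $G$ (the *terminals*);
>
> **find:** a routing of minimum total length, or the answer that there is no routing.  (1)

A *routing* is a family of pairwise vertex-disjoint simple paths and circuits $P_1,\dots,P_k$ in $G$, with $P_i$ homotopic to $C_i$. Homotopies are free for closed curves and fix the ends of arcs. The surface is given by a triangulation containing $G$, the curves are given by listing their crossings with it, and the lengths are written in binary.

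An arc is an *ear* if it is homotopic to a segment of $\partial S$ with no terminal in its interior. If $S$ has genus $g$ and $b$ boundary components, and there are $r$ ears, put
$$\kappa:=2g+b+r .$$

Schrijver [1991a, 1991b] characterized the existence of a routing, for paths in the plane with holes and for circuits on a compact surface. His method leads to integer systems $Ax\le b$ in which each row has absolute sum at most 2. De Pina & Schrijver [1992] showed that, when such a system has an integral solution, one can be obtained by rounding any half-integral solution, and that the rounding is a 2-SAT problem. These results do not take lengths into account. Shortest homotopic curves are known to be computable when overlaps are permitted (Colin de Verdière & Erickson [2010]).

Without prescribed homotopy, Zhao & Xiao [2026] find shortest disjoint paths in any undirected graph in time $n^{2^{O(k^2)}}$ times a polynomial. For unbounded $k$, two planar arrangements are known to be polynomial: the pairs follow one another around one face (Borradaile, Nayyeri & Zafarani [2015]), or all paths run from one face to a second (Colin de Verdière & Schrijver [2011]). The latter authors ask about any fixed number of faces, and about surfaces of fixed genus.

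We prove a weighted, topological counterpart of the rounding theorem, and use it to solve (1).

(i) For every instance, a shortest half-integral solution, if there is one, can be found in polynomial time. If a routing exists, every shortest half-integral solution can be rounded to a shortest routing (Theorem 1).

(ii) Problem (1) can be solved in time $f(\kappa)$ times a polynomial whose degree is an absolute constant (Theorem 2). Without a bound on $\kappa$ it is NP-hard.

It follows that the question of Colin de Verdière and Schrijver has a positive answer on orientable surfaces when, as in their theorem, the two ends of each path are on different faces. It suffices that only boundedly many pairs are consecutive on a face (Corollary 1). We also obtain shortest openly disjoint paths for arbitrary demands between a fixed number of terminals on a fixed orientable surface (Corollary 2). In general graphs even feasibility is NP-complete for two commodities (cf. Even, Itai & Shamir [1976]). We give no exact polynomial algorithm for unboundedly many ears, and we do not treat directed graphs or nonorientable surfaces.

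Several ingredients come from earlier work. Labelling faces by points of a tree follows Schrijver [1994]. Propositions 2 and 6 adapt the midpoint and persistency arguments of Hirai [2015] for products of trees; see also Nemhauser & Trotter [1975] and Kimura & Nakayama [2022]. The linear program in Proposition 4 resembles the path relaxations of Iwata, Wahlström & Yoshida [2016]. The main new point is Proposition 8: the 2-SAT instance left by the relaxation can be drawn on the surface with only $O(\kappa)$ odd faces, however many curves there are and however often they touch.

## 2. Tree associated with the curves

We use three standard facts. For the first two see Epstein [1966] and Farb & Margalit [2012, Chapters 1 and 2]; for the third see Lazarus & Rivaud [2012]. Write $\pi$ for the fundamental group of $S$.

**(F1)** If two systems of disjoint curves as in (1) are homotopic curve by curve, then an isotopy of $S$ fixing $\partial S$ carries the union of the first to the union of the second.

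**(F2)** Suppose $S$ is not the torus and $c\in\pi$ is a noncontractible simple closed curve. Then $\langle c\rangle\cap\gamma\langle c\rangle\gamma^{-1}=\{1\}$ for all $\gamma\notin\langle c\rangle$. In particular, only powers of $c$ commute with $c$.

**(F3)** Contractibility of a closed walk on a triangulated surface can be tested in polynomial time.

Attach a collar to each boundary component, and draw a pendant edge across it from each boundary vertex of the triangulation. Add the pendant edges at terminals to $G$, with length 0, and prolong the arcs along them. Their outer ends are the new terminals. This does not change the problem.

Now $S$ is divided into triangles and collar quadrangles. Let $H$ be the dual graph, and call its vertices *nodes*. The nodes of the quadrangles are placed on $\partial S$ and are called *anchors*. The edges dual to pendant edges run along $\partial S$. The faces of $H$, called *cells*, are discs, one around each vertex of the triangulation. We may assume that the curves avoid the nodes and cross $H$ transversally, polynomially often.

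Let $\tilde S$ be the universal cover, and let $\tilde G,\tilde H$ be the lifts of $G,H$. Each lift of a curve $C_i$ separates $\tilde S$. So there is a tree $T$ with an edge for each such lift and a vertex for each region between the lifts. We regard $T$ as a metric space with distance $d$ and edges of length 1. Its vertices are called *integral*; its vertices and edge midpoints are called *half-integral*. Let $x^0:\tilde S\to T$ send each region to its vertex and each lift to the midpoint of its edge.

The group $\pi$ acts on $T$. The stabilizer of an edge is trivial for an arc, and is generated by the curve for a closed curve. Choosing a side of each $C_i$ orients the edges of $T$ invariantly.

A *labelling* assigns a point $x_u\in T$ to each node $u$ of $\tilde H$, such that
$$x_{\gamma u}=\gamma x_u\quad(\gamma\in\pi),\qquad x_u=x^0(u)\quad(u\text{ an anchor}).$$
For instance, $x^0$ restricts to an integral labelling. Throughout, choices are made for one member of each $\pi$-orbit and transported to the others, and sums have one term for each orbit.

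A *link* is a pair $e=uv$ of nodes on a common cell of $\tilde H$. Put $d_x(e):=d(x_u,x_v)$. Each link has a capacity and a length:

- an edge dual to an edge of $\tilde G$ has $\mathrm{cap}_e=1$, and $\ell_e$ is the length of that edge;
- any other edge of $\tilde H$ has $\mathrm{cap}_e=0$ and $\ell_e=0$;
- any other link has $\mathrm{cap}_e=1$ and $\ell_e=0$.

A labelling $x$ is a *solution* if $d_x(e)\le \mathrm{cap}_e$ for all links. Its *length* is $\sum_e\ell_e d_x(e)$.

**Proposition 1** *Each routing gives an integral solution of at most the same length. Each integral solution gives a routing of at most the same length.*

**Proof.** Given a routing, lift the isotopy from (F1) to $\tilde S$. This identifies the regions between the lifts of the $P_i$ with the vertices of $T$. Label each node by its region. A cell meets the routing in at most one arc, and an edge of $H$ is crossed only if its dual is used, and then once. This proves the first statement.

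Now let $x$ be an integral solution. For an edge $\tau$ of $T$, let $G_\tau$ consist of the edges of $\tilde G$ whose duals have the two ends of $\tau$ as labels. The labels on a cell lie in a single edge of $T$. Hence the graphs $G_\tau$ are pairwise vertex-disjoint, and their degrees are even except at terminals. Since $\gamma G_\tau=G_{\gamma\tau}$, the quotient of $G_\tau$ by the stabilizer of $\tau$ embeds in $G$. The images belonging to different curves are disjoint.

If $\tau$ is a lift of an arc $C_i$, then $G_\tau$ is finite and its vertices of odd degree are the two ends of this lift. A path between them projects to a simple path homotopic to $C_i$.

If $\tau$ is a lift of a closed curve $C_i$, with stabilizer $\langle c\rangle$, pass to the annular cover $\tilde S/\langle c\rangle$. In it, only finitely many nodes $u$ have $x_u$ and $x^0(u)$ on different sides of $\tau$. Indeed, there are finitely many $\pi$-orbits of nodes, and each geodesic $[x_u,x^0(u)]$ is finite. None of these nodes is an anchor. Adding the boundaries of their triangles shows that $G_\tau/\langle c\rangle$ is homologous modulo 2 to the core of the annulus. So a decomposition of this Eulerian graph into circuits contains a noncontractible circuit. Suitably oriented, it is homotopic to the core, and it projects to a simple circuit homotopic to $C_i$. ■

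The tree is usually infinite, but we can compute in it. Subdivide the edges of $H$ at and between their crossings with the curves. Store a half-integral label of $u$ as a walk from $u$ to a point that $x^0$ maps to this label.

Under $x^0$, any walk becomes a walk in $T$. We can reduce it to a geodesic if we can decide whether two of its crossings with a curve $C_i$ lie on the same lift. To do so, close up the part between them with a piece of $C_i$, obtaining $w\in\pi$. For an arc the test is $w=1$. For a closed curve $c$ it is $w\in\langle c\rangle$. This is a computation in $\mathbb Z^2$ on the torus, and otherwise it means $wc=cw$ by (F2).

By (F3), distances and geodesics can therefore be computed in time polynomial in the input and the stored walks. The same holds for the routing in Proposition 1.

## 3. Finding a shortest half-integral solution

Put $M:=1+2\sum_e\ell_e$ and
$$f_e(s):=\ell_es+M\max\{0,s-\mathrm{cap}_e\},\qquad \Phi(x):=\sum_e f_e(d_x(e)).$$
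For a solution, $\Phi$ is its length and is less than $M/2$. A half-integral labelling that is not a solution has $\Phi\ge M/2$.

Given labellings $x$ and $x'$, let $x^\lambda$ place each label at fraction $\lambda$ of the way from $x_u$ to $x'_u$. Distance in a tree is convex along pairs of geodesics, and each $f_e$ is convex and nondecreasing. Hence
$$\Phi(x^\lambda)\le(1-\lambda)\Phi(x)+\lambda\Phi(x').\tag{2}$$

For $0<\theta<\frac12$, define $\rho_\theta:T\to T$ as follows. A point within distance $\theta$ of a vertex goes to that vertex. Any other point goes to the midpoint of its edge.

**Proposition 2** *If $x$ is a labelling and $\theta$ is uniform on $(0,\frac12)$, then the half-integral labelling $\rho_\theta x$ satisfies $\mathbb E\,\Phi(\rho_\theta x)=\Phi(x)$.*

**Proof.** Identify a path of $T$ through the two labels of a link $e$ with a real interval, with its vertices at the integers. There
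$$\rho_\theta(s)=\tfrac12\big(\lfloor s+\theta\rfloor+\lceil s-\theta\rceil\big).$$
This function is nondecreasing, commutes with integer translations, and has expectation $s$. So the rounded distance has expectation $d_x(e)$, and it lies between $\lfloor d_x(e)\rfloor$ and $\lceil d_x(e)\rceil$. On that interval $f_e$ is affine. ■

At half-integral labellings, $\Phi$ takes values in $\frac12\mathbb Z_{\geq 0}$. Thus it attains its minimum $\Phi^*$ over all labellings at a half-integral one. We reach this minimum by local steps.

Let $N$ be a polynomial bound on $k$, on the number of orbits of links, and on all $d_{x^0}(e)$. Put $R:=3N^2$. Then $\Phi(x^0)\le 2MN^2$, so $\Phi(x)\le\Phi(x^0)$ implies $\sum_e d_x(e)\le R$.

**Proposition 3** *If $\Phi(x)\le\Phi(x^0)$, then some minimizer $x^*$ of $\Phi$ has $d(x_u,x^*_u)\le20R$ for all $u$.*

**Proof.** Let $x^*$ be a minimizer. As $H$ is connected, the numbers $d(x_u,x_u^*)$ differ from one another by at most $2R$. If there is an anchor, one of them is zero. On the torus, $T$ is a line on which $\pi$ acts by translations, and we can translate $x^*$ to make one of them zero.

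There remain closed surfaces of genus at least 2. Fix a node $u$, and suppose that $I=[x_u,x_u^*]$ has length greater than $16R+k+3$. The fundamental circuits of a spanning tree of $H$ give generators of $\pi$ that move both ends of $I$ by at most $2R$.

For such a generator $\gamma$, the segment $\gamma I$ lies in $[\gamma x_u,x_u]\cup I\cup[x_u^*,\gamma x_u^*]$. So $\gamma$ maps the points of $I$ at distance more than $2R$ from its ends into $I$, moving each by at most $2R$. On this long interval it must act as a translation. The same is true of $\gamma^{-1}$.

Two of the generators do not commute. Their commutator fixes all points of $I$ at distance more than $8R$ from the ends, and hence fixes more than $k$ edges. Two of these are lifts of the same curve, contradicting (F2). So $I$ has length at most $16R+k+3\le18R$. ■

**Proposition 4** *Given a half-integral labelling $x$, one can find in polynomial time a half-integral labelling $\hat x$ such that $\Phi(\hat x)\le\Phi(x')$ for every labelling $x'$ with $d(x_u,x'_u)\le\frac14$ for all $u$.*

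**Proof.** A *direction* at a point $p\in T$ is a component of $T-p$. Call a link *flat* if $d_x(e)=0$. Any other link $uv$ has an *exit* at $u$, whose direction is that of $x_v$ seen from $x_u$, and likewise an exit at $v$. Give each anchor one extra exit, with a fictitious direction $*$.

Take a variable $y_e\ge0$ for each orbit of flat links, and a variable $z_a\ge-\frac14$ for each orbit of exits. For the extra exits set $z_a=0$. Require
$$z_a+y(W)+z_{a'}\ge0\tag{3}$$
whenever $W$ is a walk of flat links in the cover, possibly empty, between two exits $a,a'$ with different directions. Here $y(W)$ is the sum of $y$ along $W$. Minimize
$$\sum_{e\text{ flat}}f_e(y_e)+\sum_{e\text{ with exits }a,a'}f_e\big(d_x(e)+z_a+z_{a'}\big).\tag{4}$$

*From labellings to variables.* Let $x'$ be within $\frac14$ of $x$. Put $s_\delta(u):=-d(x_u,x'_u)$ if $x'_u$ lies in direction $\delta$ from $x_u$, and $s_\delta(u):=d(x_u,x'_u)$ otherwise. Then:

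- $s_\delta(u)+s_{\delta'}(u)\ge0$ for $\delta\ne\delta'$;
- $|s_\delta(u)-s_\delta(v)|\le d_{x'}(uv)$ for a flat link $uv$, with equality if $u$ moves in direction $\delta$;
- $d_{x'}(uv)=d_x(uv)+s_\delta(u)+s_{\delta'}(v)$ for a link whose exits have directions $\delta,\delta'$.

Set $y_e=d_{x'}(e)$, and set $z_a=s_\delta(u)$ for an exit $a$ at $u$ with direction $\delta$. These values satisfy (3), and (4) equals $\Phi(x')$.

*From variables to labellings.* Let $(y,z)$ be rational and feasible. Let $\sigma_\delta(u)$ be the minimum of $y(W)+z_a$ over flat walks $W$ from $u$ to exits $a$ with direction $\delta$, or $\infty$ if there are none. By (3), $\sigma_\delta(u)+\sigma_{\delta'}(u)\ge0$ for $\delta\neq\delta'$. So at most one $\sigma_\delta(u)$ is negative. Its direction is not $*$, and at an anchor none is negative.

If $\sigma_\delta(u)<0$, move $x_u$ in direction $\delta$ by $-\sigma_\delta(u)\leq\frac14$. The resulting labelling $x'$ has $s_\delta(u)\le\sigma_\delta(u)$ for all $u$ and $\delta$, with equality for the direction in which $u$ moves. Hence $d_{x'}(e)\le d_x(e)+z_a+z_{a'}$ on links with exits. On a flat link $uv$, if $u$ moves in direction $\delta$ and moves at least as far as $v$, then
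$$d_{x'}(uv)=s_\delta(v)-s_\delta(u)\le\sigma_\delta(v)-\sigma_\delta(u)\le y_{uv}.$$
So $\Phi(x')$ is at most (4).

*Solving the program.* To separate (3), run Dijkstra's algorithm from all exits, with initial values $z_a$, treating one orbit at a time. Each node accepts the first two distinct directions offered to it, and passes only these along its flat links.

Induction along a walk shows that, whenever $\sigma_\delta(u)$ is finite, $u$ accepts either $\delta$ with value $\sigma_\delta(u)$ or two directions with values at most $\sigma_\delta(u)$. So we obtain the two smallest values at each node. These reveal a violated inequality if there is one, and otherwise determine $x'$.

There are at most $2|V(H)|$ acceptances. Thus the walks found have polynomial length, and the inequalities (3) for such walks imply all the others. The ellipsoid method (Grötschel, Lovász & Schrijver [1988]) therefore minimizes the convex piecewise linear function (4) in polynomial time. From an optimum construct $x'$, and let $\hat x$ be the best of the polynomially many labellings $\rho_\theta x'$. Proposition 2 finishes the proof. ■

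**Proposition 5** *A half-integral minimizer of $\Phi$ can be found in polynomial time.*

**Proof.** Start from $x^0$ and apply Proposition 4 repeatedly. By Proposition 3 and (2), with $\lambda=1/(80R)$, each step multiplies $\Phi(x)-\Phi^*$ by at most $1-1/(80R)$. This difference is a multiple of $\frac12$, so it vanishes after $O(R\log(MN))$ steps.

A changed label lies on the geodesic between the old labels of a link, and that link is reached by a flat walk of polynomial length. So the new label can be stored as a walk of polynomial length followed by an initial part of an old stored walk. The longest stored walk therefore grows by only a polynomial additive amount in each step. ■

## 4. Rounding a half-integral solution

A *rounding* of a half-integral labelling is a labelling that keeps each integral label and replaces each midpoint by an end of its edge.

**Proposition 6** *Let $x$ be a shortest half-integral solution. If an integral solution exists, then some rounding of $x$ is a shortest integral solution.*

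**Proof.** By Proposition 2 and the choice of $M$, $x$ minimizes $\Phi$. For a half-integral labelling $z$, let $m$ be the labelling halfway between $x$ and $z$. Its labels are half-integral points or *quarter points*, that is, points at distance $\frac14$ from a vertex. Let $z'$ move each quarter point to the nearest vertex, and let $z''$ move it to the nearest midpoint. By Proposition 2 and (2),
$$\Phi(z')+\Phi(z'')=2\Phi(m)\le\Phi(x)+\Phi(z).$$
Since $\Phi(z'')\ge\Phi(x)$, we have $\Phi(z')\le\Phi(z)$.

Start with a shortest integral solution $z$ and iterate $z\mapsto z'$. If $d(x_u,z_u)\ge1$, this distance decreases but stays at least $\frac12$. If it equals $\frac12$, then $z'_u$ is whichever of $x_u,z_u$ is a vertex. So $z_u$ eventually becomes $x_u$ if $x_u$ is a vertex, and an end of the edge of $x_u$ otherwise. We arrive at a rounding of $x$ without increasing $\Phi$. By the choice of $M$, it is a solution. ■

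To describe the roundings of a half-integral solution $x$, take a variable $\xi_u\in\{0,1\}$ for each node of $H$ with a midpoint label. The value 1 means rounding to the head of the edge.

If the two ends of a link $uv$ have the same midpoint label, their distance after rounding is $|\xi_u-\xi_v|$. For any other link it is
$$d_0+[u\text{ is rounded away from }x_v]+[v\text{ is rounded away from }x_u],\tag{5}$$
where $d_0\ge0$ is a constant and the terms of integrally labelled nodes are omitted. A capacity can be exceeded in just two ways:

- a link of capacity 0 has equal midpoint labels and $\xi_u\ne\xi_v$;
- the labels of a link are midpoints at distance 1, and both are rounded away from each other.

So feasibility of a rounding is a 2-SAT formula. Its length is a nonnegative constant plus the weight of the violated clauses in a further family of clauses with at most two literals.

**Theorem 1** *For every instance of (1), one can find in polynomial time a shortest half-integral solution, or decide that there is none. If a routing exists, then every shortest half-integral solution has a rounding that gives a shortest routing. In that case a routing within a factor $O(\sqrt{\log n})$ of the shortest can be found in randomized polynomial time, where $n$ is the size of the triangulation.*

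**Proof.** The first two statements follow from Propositions 1, 5 and 6. For the third, Agarwal, Charikar, Makarychev & Makarychev [2005] approximate the minimum weight of violated 2-clauses on $O(n)$ variables within a factor $\alpha=O(\sqrt{\log n})$. Apply their algorithm, giving each feasibility clause a weight greater than $\alpha M$. ■

## 5. Finding the best rounding

Let $K$ be a connected graph on a closed orientable surface of genus $g$, all of whose faces are discs. Each edge has a parity $\varepsilon_e\in\{0,1\}$ and a rational weight $w_e\ge0$. Each vertex has a rational cost $c_u$ of either sign. A face is *odd* if the parities along its boundary walk have odd sum. Given $\xi\in\{0,1\}^{V(K)}$, an edge $uv$ is *frustrated* if $\xi_u+\xi_v+\varepsilon_{uv}$ is odd. We wish to minimize
$$\sum_u c_u\xi_u+\sum_{e\text{ frustrated}}w_e.\tag{6}$$

For stable sets, Fiorini, Kober & McFarland [2026] proved polynomiality for bounded genus and boundedly many odd faces. Dual flows were used for such problems by Conforti, Fiorini, Huynh, Joret & Weltge [2020], and orientations by Gerards [1989]. We need the following version as a tool. Its proof uses the vertex doubling of de Pina & Schrijver [1992].

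**Proposition 7** *If $K$ has $t$ odd faces, minimizing (6) reduces in polynomial time to a mixed integer linear program with at most $2g+t$ integer variables.*

**Proof.** Orient the edges and fix a spanning tree. Let $B$ be the set of $\beta\in\mathbb Z^{E(K)}$ that are congruent to $\varepsilon$ modulo 2, equal $\varepsilon$ on the tree, and have signed sum zero around each even face.

Take real variables $p_u^+,p_u^-$. Put $\xi_u=p_u^+-p_u^-$ and $q_u=p_u^++p_u^-$, and require $0\le\xi_u\le1$. For $e=(u,v)$ put
$$a_e=\beta_e+q_v-q_u,\qquad \varphi_e=\begin{cases}\xi_v-\xi_u&\text{if }\varepsilon_e=0,\\ \xi_u+\xi_v-1&\text{if }\varepsilon_e=1.\end{cases}$$
Over $\beta\in B$ and $p$, minimize
$$\sum_uc_u\xi_u+\sum_ew_e\max\{|a_e|,|\varphi_e|\}.\tag{7}$$
The maximum equals $\frac12|a_e+\varphi_e|+\frac12|a_e-\varphi_e|$, which is
$$\begin{aligned}&\big|\tfrac{\beta_e}2+p_v^+-p_u^+\big|+\big|\tfrac{\beta_e}2+p_v^--p_u^-\big|&&\text{if }\varepsilon_e=0,\\ &\big|\tfrac{\beta_e-1}2+p_v^+-p_u^-\big|+\big|\tfrac{\beta_e+1}2+p_v^--p_u^+\big|&&\text{if }\varepsilon_e=1.\end{aligned}$$
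For fixed $\beta$, only differences of two variables and integer constants occur. Replacing $p$ by $\lfloor p+\theta\rfloor$, with one $\theta$ uniform on $[0,1)$, preserves the constraints and the expected objective. So an optimum can be made integral by trying polynomially many $\theta$. For integral $p$, the number $|\varphi_e|$ indicates frustration, and (7) is at least (6).

Conversely, let $\xi\in\{0,1\}^{V(K)}$. In the dual graph, the frustrated edges have even degree at each even face. Decompose them into closed trails and trails between odd faces, and orient each trail. Since the surface is orientable, this gives $a\in\{0,\pm1\}^{E(K)}$, supported exactly on the frustrated edges, with signed sum zero around each even face.

Choose $q$ equal to $\xi$ at one vertex, with $q_v-q_u=a_e-\varepsilon_e$ on the tree. Then $q\equiv\xi\pmod 2$, and $\beta_e:=a_e-q_v+q_u$ defines an element of $B$. With $p^\pm=(q\pm\xi)/2$, expression (7) equals (6).

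Finally, if $K$ has $F$ faces, the equations of the even faces have rank $F-\max\{t,1\}$. They are independent of the equations on the tree. So $B$ is a coset of a lattice of rank
$$|E(K)|-|V(K)|+1-F+\max\{t,1\}\le2g+t.$$
It can be parametrized in polynomial time by the Hermite normal form. ■

**Proposition 8** *From a shortest half-integral solution one can construct a shortest half-integral solution $x$ and at most $9^\kappa$ instances of (6), with additive constants, such that:*

*(a) each instance is built in polynomial time, has genus $g$, and has at most $5\kappa$ odd faces;*

*(b) the best of their optima gives a shortest feasible rounding of $x$, or shows that there is none.*

**Proof.** *Drawing the solution.* Let $x$ be the given solution. The labels on a cell have diameter at most 1, so they lie within $\frac12$ of some half-integral point. Put a *centre* in the cell, give it that point as label, and join it by *spokes* to the nodes of the cell. This triangulates $\tilde S$.

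On each edge of this triangulation, mark in order one point for each quarter point on the geodesic between the labels of its ends. In a triangle, each quarter point is marked on two sides or on none. Join equal marks by disjoint segments, as in the track construction of Dunwoody [1985]. Projecting to $S$ gives a system $\Delta$ of disjoint simple curves.

Each lifted curve of $\Delta$ carries a quarter point, and the regions on its two sides are labelled by the two nearest half-integral points. A spoke is crossed at most once. An edge $e$ of $\tilde H$ is crossed $2d_x(e)$ times, by curves with different quarter points.

If $\Delta$ contains a contractible closed curve, delete an innermost one and give its inside the label of its outside. The properties in the preceding paragraph persist, and no edge gains crossings. So the new labelling is again a shortest half-integral solution. Repeat until no contractible closed curve remains, and call the result $x$.

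Call a region of $\Delta$ a *strip* if its label is a midpoint, and a *gap* otherwise. The ends of $\Delta$ on $\partial S$ may be placed one on each side of each terminal. The quarter points on an edge $\tau$ of $T$ occur on $\partial\tilde S$ only next to the ends of the lift $\tau$. Hence $\Delta$ has two arcs for each arc $C_i$, and both become homotopic to $C_i$ when their ends are slid to the terminals.

*Contacts.* If the centre of a cell lies in a strip, all labels on the cell lie in one closed edge of $T$. Every rounding then keeps their distances at most 1.

Suppose the centre $v$ lies in a gap, with label $p$. The labels on its cell are $p$ or midpoints of edges at $p$. Midpoints occur exactly at the ends of the spokes that cross $\Delta$, and each such spoke determines a direction at $p$. After rounding, the distances on the cell are at most 1 if and only if
$$\text{all nodes of the cell that are rounded away from }p\text{ have the same direction.}\tag{8}$$
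Call $v$ a *contact* if at least two directions occur. At other centres (8) always holds. A *stub* is the part of a spoke between a contact and $\Delta$. Let $s_v$ be the number of stubs at $v$.

*Counting.* Cut $S$ along $\Delta$ and all stubs, obtaining compact surfaces called *pieces*. A *port* of a piece is either an angle between consecutive stubs at a contact, or a segment of $\partial S$ between consecutive ends of $\Delta$. Give a piece $Q$ the index
$$i(Q):=\chi(Q)-\tfrac12(\text{number of ports of }Q).$$
Suppose $\Delta$ has $a$ arcs. Cutting raises the Euler characteristic by $a+\sum_v(s_v-1)$, and there are $2a+\sum_vs_v$ ports. Hence
$$\sum_Qi(Q)+\sum_v(1-s_v/2)=\chi(S).$$

Call a piece *trivial* if it is a disc whose only port is an angle. Its index is $\frac12$. The two stubs of that angle end on the same lifted curve, so they have the same direction. Let $m_v$ count the angles at $v$ that lie in nontrivial pieces. Then $m_v$ is at least the number of directions at $v$, which is at least 2, and
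$$\sum_{Q\text{ nontrivial}}i(Q)+\sum_v(1-m_v/2)=\chi(S).\tag{9}$$

No piece is a disc without ports, since $k\geq1$ and $\Delta$ has no contractible closed curve. So a positive term in (9) equals $\frac12$ and comes from a disc bounded by one arc of $\Delta$ and one segment of $\partial S$. This disc is a gap, and the corresponding $C_i$ is an ear. There are therefore at most $2r$ positive terms.

The absolute values of the negative terms thus sum to at most $r-\chi(S)\le\kappa$. All terms are multiples of $\frac12$. It follows that (9) has at most $4\kappa$ nonzero terms, and that $\sum_v(m_v-2)\le2\kappa$.

*The instances.* At each contact with $m_v\ge3$, guess the direction permitted in (8). Since $m\le3^{m-2}$ for $m\geq3$, there are at most $9^\kappa$ guesses. Each guess imposes conditions on single variables.

At a contact with $m_v=2$, the stubs form two consecutive bundles, one for each direction. Introduce a variable $\xi_v\in\{0,1\}$. For a spoke $vu$ containing a stub, let $\omega_{vu}$ indicate that $u$ is rounded away from the label of $v$. Replace (8) by
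$$\omega_{vu}\le\xi_v\ \text{ on the first bundle},\qquad \omega_{vu}\le1-\xi_v\ \text{ on the second}.\tag{10}$$
Call a curve of $\Delta$ *positive* if the label of its gap is the head of the edge labelling its strip. Then $\omega_{vu}=1-\xi_u$ if the spoke crosses a positive curve, and $\omega_{vu}=\xi_u$ otherwise.

Minimize the length of the rounding plus $M$ for each violated condition. The conditions are the guessed ones, those in (10), and the capacities 0. The minimum over all guesses is below $M$ exactly when a feasible rounding exists, and it is then the least length of one.

By (5), all terms are affine except on two kinds of edges: the spokes in (10), and the edges of $H$ whose lifts have equal midpoint labels. The latter lie inside strips. Let $K$ be the graph formed by these edges, with a vertex for each variable. It is embedded in $S$.

Using $\max\{0,s\}=(|s|+s)/2$, each term on an edge $uv$ of $K$ is an affine function plus a nonnegative multiple of $|\xi_u-\xi_v|$ or of $|\xi_u+\xi_v-1|$. Give the edge parity 0 in the first case and 1 in the second. The objective now has the form (6).

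*Odd faces.* In each nontrivial piece of a gap, choose an interior point and join it to all ports of the piece by internally disjoint arcs. An arc to an angle ends at the contact. At a contact with $m_v=2$, two such arcs meet and separate the two bundles. Push their union slightly off $v$, so that it crosses each spoke of the second bundle once and none of the first.

Let $J$ consist of all these arcs and the positive curves of $\Delta$. By (10), the parity of each edge of $K$ is the parity of its number of crossings with $J$. In the interior of $S$, the graph $J$ can have odd degree only at a contact with $m_v\ge3$, or at the chosen point of a piece with an odd number of ports. Both give nonzero terms in (9), so there are at most $4\kappa$ such points.

Cap each boundary component with a disc, and join the ends of $J$ on it to the middle of the disc. Now $J$ has at most $4\kappa+b\le5\kappa$ points of odd degree. Add vertices of cost 0 and edges of weight 0 to $K$, in general position, until it is connected and all faces are discs. Give each new edge the parity of its number of crossings with $J$. Every odd face then contains a point of odd degree of $J$. This proves (a). ■

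**Theorem 2** *There is a computable function $f$ such that problem (1) can be solved deterministically in time $f(\kappa)L^{O(1)}$, where $L$ is the input size and $\kappa=2g+b+r$. In particular, on each fixed compact orientable surface, any number of disjoint circuits of prescribed noncontractible homotopies, given as in (1), can be routed at minimum total length in polynomial time.*

**Proof.** Apply Proposition 5. If the minimizer is not a solution, there is no routing. Otherwise apply Propositions 8 and 7. This gives at most $9^\kappa$ mixed integer programs, each with at most $6\kappa$ integer variables. By Lenstra [1983], such a program can be solved in time a computable function of the number of integer variables times a fixed polynomial. By Propositions 6 and 1, the best feasible rounding gives a shortest routing, and if there is none then no routing exists. ■

**Proposition 9** *Problem (1) with closed curves only is NP-hard, both for $g=0$ and for $b=0$.*

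**Proof.** Maximum stable set is NP-hard in planar graphs (Garey, Johnson & Stockmeyer [1976]). Take such a graph on the sphere, with $n\geq2$ vertices and stability number $\alpha$. Around each vertex $v$ draw a circuit $O_v$ of length 0, so that these circuits bound discs with disjoint interiors and touch exactly when their vertices are adjacent. Strictly inside $O_v$ draw a circuit $I_v$ of length 1. Let $G$ be the union of all these circuits.

Make a hole inside each $I_v$, and in each face outside the discs. Let $C_v$ go around the hole in $I_v$. The only circuits separating this hole from all the others are $I_v$ and $O_v$. So a shortest routing has length $n-\alpha$.

For $b=0$, glue a torus with one hole into each hole. Circuits that separate the handles differently split the first homology group differently, so they remain nonhomotopic. ■

## 6. Paths without prescribed homotopy

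Terminals assigned to $b$ faces can be brought to $b$ boundary components by making a hole in each face and attaching pendant edges of length 0.

**Corollary 1** *Fix $g,b,r$. Let $G$ be an undirected graph with nonnegative lengths on an orientable surface of genus $g$ with $b$ boundary components. Let any number of pairs of distinct terminals on the boundary be given, at most $r$ of which consist of two consecutive terminals. Then vertex-disjoint paths joining the pairs, of minimum total length, can be found in polynomial time if they exist.*

**Proof.** We list the possible homotopies, in the spirit of Schrijver [1994]. Choose $m=2g+b-1$ disjoint arcs, called *cuts*, that open $S$ into a disc, avoid the vertices of $G$, and cross its edges polynomially often. A system of disjoint paths pairing the terminals becomes a noncrossing matching of polynomially many points on the boundary of this disc.

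If two consecutive points on the same side of a cut are matched, an isotopy removes both crossings. Repeat this as long as possible. Any remaining matched pair of consecutive points either has one of the $4m$ corners of the disc between them, or is a pair of consecutive terminals. So the bracket word of the matching contains "( )" at most $4m+r$ times, and consists of at most $2(4m+r)$ runs.

There are polynomially many such words. The word and the number of crossings on each cut determine the system up to isotopy. List all possibilities, and keep those that have no closed curve and join the required pairs. Each has at most $r$ ears. Apply Theorem 2 to each, and take the best result. ■

**Corollary 2** *Fix an orientable surface and a number $p$. Let $G$ be an undirected graph on it with nonnegative lengths, let $s_1,\dots,s_p$ be distinct vertices, and let $d_{ij}$ $(i<j)$ be arbitrary nonnegative integers. Consider families consisting of $d_{ij}$ paths from $s_i$ to $s_j$ for all $i<j$, in which no two paths share an edge or an inner vertex and no $s_i$ is an inner vertex. A family of minimum total length can be found in polynomial time, if one exists.*

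**Proof.** Subdivide edges so that no two of the $s_i$ are adjacent. Let $D_i$ be the total demand at $s_i$. We may assume $1\le D_i\le\deg(s_i)$.

Replace $s_i$ by a hole surrounded by $D_i$ concentric circuits. Prolong each edge at $s_i$ by a radial path through these circuits to the hole. Give the new edges length 0, and choose the inner ends of any $D_i$ radial paths as terminals. Any $D_i$ of the old edges at $s_i$ can be linked disjointly to these terminals. This follows from Menger's theorem: deleting fewer than $D_i$ vertices leaves intact a circuit, the radial path of one chosen edge, and the radial path of one terminal.

Increase the length of each old edge at an $s_i$ by the same number, greater than the total length of $G$. Every system of disjoint paths meeting the demands between the holes uses at least $\sum_iD_i$ of these expensive edges. Those using exactly this many give families as in the statement, and every such family arises in this way.

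Finally, use the list from the proof of Corollary 1 with $r=0$. Keep the systems that consist of $d_{ij}$ arcs between holes $i$ and $j$, for all $i<j$. They have no ears, so Theorem 2 applies to each. ■

## References

Agarwal, A., Charikar, M., Makarychev, K. & Makarychev, Y. (2005), $O(\sqrt{\log n})$ approximation algorithms for Min UnCut, Min 2CNF Deletion, and directed cut problems, *Proc. STOC 2005*, 573–581.

Borradaile, G., Nayyeri, A. & Zafarani, F. (2015), Towards single face shortest vertex-disjoint paths in undirected planar graphs, arXiv:1507.05980.

Colin de Verdière, É. & Erickson, J. (2010), Tightening nonsimple paths and cycles on surfaces, *SIAM J. Comput.* **39**, 3784–3813.

Colin de Verdière, É. & Schrijver, A. (2011), Shortest vertex-disjoint two-face paths in planar graphs, *ACM Trans. Algorithms* **7**; arXiv:0802.2845.

Conforti, M., Fiorini, S., Huynh, T., Joret, G. & Weltge, S. (2020), The stable set problem in graphs with bounded genus and bounded odd cycle packing number, *Proc. SODA 2020*.

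Dunwoody, M.J. (1985), The accessibility of finitely presented groups, *Invent. Math.* **81**, 449–457.

Epstein, D.B.A. (1966), Curves on 2-manifolds and isotopies, *Acta Math.* **115**, 83–107.

Even, S., Itai, A. & Shamir, A. (1976), On the complexity of timetable and multicommodity flow problems, *SIAM J. Comput.* **5**, 691–703.

Farb, B. & Margalit, D. (2012), *A Primer on Mapping Class Groups*, Princeton University Press.

Fiorini, S., Kober, S. & McFarland, C. (2026), Odd faces as a parameter for maximum independent set in embedded graphs, arXiv:2611.21256.

Garey, M.R., Johnson, D.S. & Stockmeyer, L. (1976), Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1**, 237–267.

Gerards, A.M.H. (1989), A min-max relation for stable sets in graphs with no odd-$K_4$, *J. Combin. Theory Ser. B* **47**, 330–348.

Grötschel, M., Lovász, L. & Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer.

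Hirai, H. (2015), L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem, *Discrete Optim.* **18**, 1–37.

Iwata, Y., Wahlström, M. & Yoshida, Y. (2016), Half-integrality, LP-branching, and FPT algorithms, *SIAM J. Comput.* **45**, 1377–1411.

Kimura, K. & Nakayama, K. (2022), Neighborhood persistency of the linear optimization relaxation of integer linear optimization, arXiv:2203.04557.

Lazarus, F. & Rivaud, J. (2012), On the homotopy test on surfaces, *Proc. FOCS 2012*, 440–449.

Lenstra, H.W., Jr. (1983), Integer programming with a fixed number of variables, *Math. Oper. Res.* **8**, 538–548.

Nemhauser, G.L. & Trotter, L.E. (1975), Vertex packings: structural properties and algorithms, *Math. Programming* **8**, 232–248.

de Pina, J.C. & Schrijver, A. (1992), Integral solution to systems $Ax\le b$, Report BS-R9217, CWI, Amsterdam.

Schrijver, A. (1991a), Disjoint homotopic paths and trees in a planar graph, *Discrete Comput. Geom.* **6**, 527–574.

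Schrijver, A. (1991b), Disjoint circuits of prescribed homotopies in a graph embedded on a compact surface, *J. Combin. Theory Ser. B* **51**, 127–159.

Schrijver, A. (1994), Finding $k$ disjoint paths in a directed planar graph, *SIAM J. Comput.* **23**, 780–788.

Zhao, J. & Xiao, M. (2026), Algorithms for minimum-sum disjoint paths in undirected graphs, arXiv:2612.20867.
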